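# Graph transition operators form an approximate semigroup only on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Wu showed that, on a smooth closed manifold, one step of the density-corrected Gaussian graph diffusion with bandwidth $\sigma$ matches the heat semigroup on bounded functions with bias $O(\sigma^2)$. We ask which distributions have this property when no manifold is assumed. For a compactly supported doubling measure and $0<\alpha\le1$, we prove that the transition operator is within $O(\sigma^{2\alpha})$ of *some* semigroup if and only if the support is a closed $C^{1,\alpha}$ submanifold and the density is positive and of Hölder–Zygmund class $2\alpha$. The heat semigroup then attains this bound. An equivalent condition is that two steps at bandwidth $\sigma$ match one step at bandwidth $\sqrt2\sigma$ to the same order. In particular, the order $\sigma^2$ forces a manifold of positive reach, and a better order forces a finite set. The criterion can be evaluated consistently from sample transition matrices.

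## 1 Introduction

**Overview.** Let $\mu$ be a probability measure on $\mathbb R^D$ with compact support $S$. For $\epsilon=\sigma^2$, put $k_\epsilon(x,y)=e^{-|x-y|^2/4\epsilon}$ and
$$q_\epsilon(x)=\int k_\epsilon(x,y)\,\mu(dy),\qquad \nu_\epsilon=\frac{\mu}{q_\epsilon},\qquad s_\epsilon(x)=\int k_\epsilon(x,y)\,\nu_\epsilon(dy).$$
The random-walk and density-corrected transition operators [3] are
$$P_\epsilon(x,dy)=\frac{k_\epsilon(x,y)\,\mu(dy)}{q_\epsilon(x)},\qquad \tilde P_\epsilon(x,dy)=\frac{k_\epsilon(x,y)\,\nu_\epsilon(dy)}{s_\epsilon(x)}.$$
For an empirical measure, these are the matrices $P$ and $\tilde P$ of Cheng and Wu [2].

A distinctive feature of [2] is that one step is compared directly with the heat semigroup $Q_t$, on test functions that are only bounded. Let $\|\cdot\|$ be the operator norm on $L^\infty(\mu)$. For a closed $C^\infty$ manifold with a positive $C^3$ density, the bias part of [2, Lemma 3.1] reads
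$$\|\tilde P_\epsilon-Q_\epsilon\|=O(\sigma^2).\tag{1.1}$$
This has a consequence that mentions neither the manifold nor its dimension. Define the *semigroup defects*
$$\delta(\sigma)=\|P_\epsilon^2-P_{2\epsilon}\|,\qquad \tilde\delta(\sigma)=\|\tilde P_\epsilon^2-\tilde P_{2\epsilon}\|.$$
Then (1.1) gives $\tilde\delta(\sigma)=O(\sigma^2)$. The defects make sense for every $\mu$, so one can ask for a converse: *if the graph diffusion obeys the semigroup law, must the data lie on a manifold?*

We show that they must, and that the order of the defect determines the smoothness exactly. To our knowledge, no converse of this kind was known.

**Main results.** Suppose that $\mu$ is doubling. This does not restrict $S$, since every compact subset of $\mathbb R^D$ is the support of a doubling measure [18]. For $0<\alpha\le 1$, Theorem 2.7 shows that the following are equivalent:

- one of the two defects is $O(\sigma^{2\alpha})$;
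- $\tilde P_\epsilon$ is within $O(\sigma^{2\alpha})$ of some semigroup;
- $S$ is a closed $C^{1,\alpha}$ submanifold, and $\mu$ has a positive density in the Hölder–Zygmund class $\Lambda^{2\alpha}$.

In that case $\|\tilde P_\epsilon-Q_\epsilon\|=O(\sigma^{2\alpha})$. Integer dimension, absence of boundary and singular points, and absolute continuity are all conclusions.

For $\alpha=1$, this lowers the hypotheses of (1.1) from $C^\infty$ and $C^3$ to $C^{1,1}$ and $\Lambda^2$, and shows that the weaker hypotheses are necessary. The closed $C^{1,1}$ submanifolds are the closed $C^1$ submanifolds of positive reach [5]. The same theorem shows that a defect of order $o(\sigma^2)$ occurs only when $S$ is finite.

For the operator $P_\epsilon$, Theorem 3.1 replaces doubling by a polynomial lower bound on the mass of balls. Theorem 3.2 gives a version for i.i.d. samples. We do not know whether the mass bound can also be removed.

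**Notation.** Balls are closed, $\epsilon=\sigma^2$ throughout, and $A\asymp B$ means $C^{-1}B\le A\le CB$. We identify a linear subspace with its orthogonal projection. On an affine subspace, $dv$ is Lebesgue measure and $G_t=e^{t\Delta}$ is the Euclidean heat semigroup. For a function $g$ on $S$,
$$\operatorname{osc}_r g=\sup\{|g(x)-g(y)|:x,y\in S,\ |x-y|\le r\}.$$

### 1.1 Attempt by using the degrees alone

On a $d$-dimensional manifold, $q_{2\epsilon}/q_\epsilon\to2^{d/2}$, and one might try to recognize manifolds from this relation. This fails. Surface measure on the cone $x_4^2=x_1^2+x_2^2+x_3^2$ gives every ball centered on the cone the same mass as in $\mathbb R^3$ [9]. Its degrees are therefore exactly the flat ones.

The defect contains more information. The ratio of $P_\epsilon^2(x,dy)$ to $P_{2\epsilon}(x,dy)$ is a Gaussian integral centered at the midpoint $(x+y)/2$. It therefore probes points off the support, and a vanishing defect forces the support to be convex.

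The quantitative argument has two difficulties. First, bending enters the defect quadratically and variation of the density enters linearly, so the two could cancel. Second, the operator norm controls the ratio only on average in $y$. We treat both by a blow-up that normalizes heights by $\sqrt\eta$ and density variations by $\eta$. In the limit, the two effects separate as the bandwidth tends to zero.

### 1.2 Related works

**Semigroup approximation.** Besides [2, 3], Gaussian kernel operators are compared with diffusion semigroups in [16, 19]. These works assume a smooth underlying space.

**The semigroup criterion.** The idea of measuring the defect is due to Shan and Daubechies [14]. They minimize its spectral-norm version to choose a bandwidth and support the method by experiments; see also [17]. Our results concern the $L^\infty$ operator norm.

**Regularity from mass ratios.** The closest theorems are those of David, Kenig and Toro [4] and Preiss, Tolsa and Toro [12]. They assume that mass ratios of balls approach the Euclidean ratios of a given dimension at a power rate. They obtain $C^{1,\gamma}$ regularity for some $\gamma>0$ away from a singular set, which can be nonempty; see also [10]. Our condition leaves no singular set and gives an equivalence. Section 4 shows that, at a given order, neither kind of hypothesis implies the other.

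We borrow tangent measures from [11], flatness numbers from [8], the passage from flatness to graphs from [4], and the proof of estimates by scaling from [15].

**Testing for manifolds.** Fefferman, Mitter and Narayanan [6] test whether a distribution is close in mean square to a manifold of bounded volume and reach. Graph Laplacians are used to locate singularities of specified types in [1].

## 2 Characterization by the semigroup law

### 2.1 Set-up and assumptions

**Assumption 1.** The measure $\mu$ is doubling: $\mu(B(x,2r))\le C_\mu\,\mu(B(x,r))$ for all $x\in S$ and $r>0$.

This is equivalent to a bound on the degrees,
$$q_{2\epsilon}\le Cq_\epsilon\quad\text{on }S,\text{ for all }\epsilon>0.\tag{2.1}$$
One direction is in Lemma 2.2. For the other, note that $q_\epsilon(x)\le\mu(B(x,R\sigma))+e^{-R^2/8}q_{2\epsilon}(x)$. For a large fixed $R$, (2.1) then gives $e^{-R^2}\mu(B(x,2R\sigma))\le q_\epsilon(x)\le2\mu(B(x,R\sigma))$.

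A *closed submanifold* is compact and has no boundary. Its finitely many components may have different dimensions, including zero. We write $T_x$ for its tangent spaces and $Q_t$ for the semigroup of the Dirichlet form $\int|\nabla f|^2d\mathrm{vol}$.

A continuous function $p$ on it belongs to $\Lambda^{2\alpha}$ if, for all $x\in S$ and $r\le1$, some polynomial $\Pi$ on $T_x$ of degree at most two satisfies
$$|p(y)-\Pi(T_x(y-x))|\le Cr^{2\alpha}\qquad\text{for }y\in S\cap B(x,r).$$
This is the Campanato description of the Hölder–Zygmund class. We call $\mu$ **$\alpha$-regular** if $S$ is a closed $C^{1,\alpha}$ submanifold and $\mu=p\,d\mathrm{vol}$ with $0<p\in\Lambda^{2\alpha}$.

By continuity, $\delta(\sigma)$ is the supremum over $x\in S$ of the *row defect* $\int|P_\epsilon^2-P_{2\epsilon}|(x,dy)$, and likewise for $\tilde\delta$. We use the same definitions for Radon measures with unbounded support. *Rescaling at $(x,r)$* replaces $\mu$ by $\mu(x+r\,\cdot)/\mu(B(x,r))$, and turns bandwidth $\sigma$ into $\sigma/r$.

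### 2.2 Kernel integral estimates

For $m\in\mathbb R^D$, define
$$c_\epsilon=\frac{q_\epsilon}{q_{2\epsilon}},\qquad F_\epsilon(m)=\int k_{\epsilon/2}(m,z)\,\nu_\epsilon(dz),\qquad \tilde F_\epsilon(m)=\int \frac{k_{\epsilon/2}(m,z)}{s_\epsilon(z)}\,\nu_\epsilon(dz).$$

**Lemma 2.1.** With $m=(x+y)/2$,
$$P_\epsilon^2(x,dy)=\frac{F_\epsilon(m)}{c_\epsilon(x)}P_{2\epsilon}(x,dy),\qquad \tilde P_\epsilon^2(x,dy)=\frac{s_{2\epsilon}(x)}{s_\epsilon(x)}\frac{\tilde F_\epsilon(m)}{c_\epsilon(y)}\tilde P_{2\epsilon}(x,dy).\tag{2.2}$$
Moreover,
$$c_\epsilon(x)=\int F_\epsilon(m)\,P_{2\epsilon}(x,dy),\qquad s_\epsilon(x)=\int\frac{k_\epsilon(x,z)}{c_\epsilon(z)}\,\nu_{2\epsilon}(dz).\tag{2.3}$$

*Proof.* The parallelogram law gives
$$k_\epsilon(x,z)k_\epsilon(z,y)=k_{2\epsilon}(x,y)k_{\epsilon/2}(m,z).\tag{2.4}$$
Also $\nu_{2\epsilon}=c_\epsilon\nu_\epsilon$. These two facts give (2.2) and the formula for $s_\epsilon$. The formula for $c_\epsilon$ says that $P_\epsilon^2(x,\cdot)$ has mass one. ∎

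**Lemma 2.2.** Write $t=\operatorname{dist}(m,S)/\sigma$.

(i) For any nonzero measure with finite degrees,
$$\nu_\epsilon(B(m,\sigma))\le e,\qquad F_\epsilon(m)\le Ce^{-t^2/4},\qquad |\nabla F_\epsilon|\le C/\sigma.$$

(ii) For a doubling measure, $q_\epsilon(x)\asymp\mu(B(x,\sigma))$ and $c_\epsilon\asymp s_\epsilon\asymp F_\epsilon\asymp1$ on $S$, and $\tilde F_\epsilon\asymp F_\epsilon$ on $\mathbb R^D$. If $t\le1$, then $|\nabla\log q_\epsilon(m)|\le C/\sigma$, and $P_\epsilon(m,\cdot)$ and $\tilde P_\epsilon(m,\cdot)$ have mass at most $Ce^{-R^2/8}$ outside $B(m,R\sigma)$.

The constants depend only on $D$ and, in (ii), on $C_\mu$.

*Proof.* On $B(m,\sigma)$ we have $q_\epsilon\ge e^{-1}\mu(B(m,\sigma))$, which is the first bound. The other bounds in (i) follow by summing over a grid of mesh comparable to $\sigma$, using $k_{\epsilon/2}(m,z)\le e^{-t^2/4}k_\epsilon(m,z)$ for $z\in S$.

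Doubling gives $\mu(B(x,R\sigma))\le CR^C\mu(B(x,\sigma))$ for $x\in S$ and $R\ge1$. Summing over annuli gives the estimates for $q_\epsilon$, its gradient and $P_\epsilon$. Consequently $\nu_\epsilon(B(x,\sigma))\asymp1$ for $x\in S$. Together with (i), this gives the remaining statements. ∎

Call a measure *flat* if it is a positive multiple of Lebesgue measure on an affine subspace. For such a measure $P_\epsilon=\tilde P_\epsilon=G_\epsilon$, so both defects vanish.

**Lemma 2.3.** A nonzero doubling Radon measure with $\delta\equiv0$ or $\tilde\delta\equiv0$ is flat.

*Proof.* Let $\Phi$ be $F_\epsilon$ in the first case and $\tilde F_\epsilon$ in the second. By (2.2), $\Phi((x+y)/2)$ is a function of $x$ times a function of $y$ on $S\times S$. Hence
$$\Phi\big(\tfrac{x+y}2\big)^2=\Phi(x)\Phi(y)\asymp1.$$
By Lemma 2.2, the midpoint lies within $C\sigma$ of $S$. Letting $\sigma\to0$ shows that the closed set $S$ is convex.

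The displayed identity now says that $\log\Phi$ is affine on $S$. By analyticity it is affine on the affine hull $V$ of $S$. It is bounded above, so it is constant on $V$. Gaussian convolution is injective on tempered distributions. Thus $\nu_\epsilon$ in the first case, and $\nu_\epsilon/s_\epsilon$ in the second, is a multiple of $dv$ on $V$.

Now suppose that $g\,dv$ is doubling and $g\propto G_\epsilon g$. Then $g\propto G_{n\epsilon}g$ for every $n$. Lemma 2.2(ii) gives $|\nabla\log g|\le C(n\epsilon)^{-1/2}$, so $g$ is constant.

In the second case, apply this to $\nu_\epsilon\propto s_\epsilon\,dv$, whose density is bounded above and below. In both cases we then have $\mu\propto q_\epsilon\,dv$, and the same observation applies to $\mu$. ∎

Call $\mu$ *asymptotically flat* if every sequence of rescalings at $(x_j,r_j)$, with $x_j\in S$ and $r_j\to0$, has a subsequence converging vaguely to a flat measure.

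**Lemma 2.4.** Under Assumption 1, each of the conditions $\delta(\sigma)\to0$ and $\tilde\delta(\sigma)\to0$ is equivalent to asymptotic flatness.

*Proof.* Rescalings have uniformly polynomial growth. They also have uniform lower mass bounds on balls of fixed radius centered in bounded parts of their supports. A subsequence therefore converges to a nonzero doubling measure, and the supports converge locally in Hausdorff distance.

By the Gaussian tail bounds, $q_\epsilon,s_\epsilon,F_\epsilon,\tilde F_\epsilon$ converge locally uniformly. The row defects converge along convergent sequences of support points. If a defect tends to zero, the limit is therefore flat by Lemma 2.3.

Conversely, if a defect does not tend to zero, rescale at points and scales where the row defect stays bounded below. No limit of this sequence is flat. ∎

### 2.3 One-scale analysis

In this subsection, $\mu$ is doubling and asymptotically flat. Uniformly in $x\in S$, the set $(S-x)\cap B(0,r)$ is then within Hausdorff distance $o(r)$ of the $r$-ball of a linear subspace.

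Two subspaces that approximate $S$ in nested balls of comparable radii have the same dimension. For small $r$, the dimension is therefore a locally constant function $d(x)$, independent of $r$. Define
$$\beta(x,r)=\min_{\dim V=d(x)}\ \sup_{y\in S\cap B(x,r)}\frac{\operatorname{dist}(y-x,V)}r,$$
and let $V_{x,r}$ be a minimizer. Put
$$\beta(r)=\sup_{x\in S}\beta(x,r),\qquad \omega(r)=\operatorname{osc}_r\log F_{r^2},\qquad E(r)=\beta(r)^2+\omega(r).$$
The compactness in Lemma 2.4 gives $E(r)\to0$.

Fix $r_0\le1$ so small that $d$ is constant on each $S\cap B(x,r_0)$ and the following hold for $r\le r_0$.

**(G1)** We have $\beta(r)\le1/100$. Every point of $V_{x,r}\cap B(0,r)$ is within $r/(100D)$ of $(S-x)\cap B(0,r)$.

**(G2)** If $y\in S$, $B(y,t)\subset B(x,r)$ and $t\ge r/4$, then $\|V_{y,t}-V_{x,r}\|\le C(\beta(t)+\beta(r))$.

**(G3)** Two points of $S$ at distance $r$ are joined by a chain in $S$ with at most $2(1+r/\sigma)^2$ steps, each of length at most $\sigma$.

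Property (G1) follows from the Hausdorff approximation. For (G2), use (G1) to choose $y_1,\dots,y_d\in S\cap B(y,t)$ such that the vectors $(y_i-y)/t$ are nearly orthonormal. These vectors lie within $C(\beta(t)+\beta(r))$ of both subspaces. For (G3), property (G1) gives a point of $S$ within $r/50$ of the midpoint. It is within $r/\sqrt2$ of both ends, and we iterate.

We compare scales through the submultiplicative weight
$$\kappa(t)=\max(t^{-1/2},t^4).$$
The symbol $O^*(\eta)$ denotes a function bounded by $\eta$ times a polynomial in the norms of its arguments. The polynomial may depend on $\mu$ and on the rescaled bandwidth, but not on $x$, $r$ or $\eta$.

**Lemma 2.5.** There is $\eta_0>0$ with the following property. Suppose that $r^4\le\eta\le\eta_0$ and
$$E(t)\le\eta\,\kappa(t/r)\qquad\text{for all }t\le r_0.\tag{2.5}$$
Rescale at $(x,r)$, where $x\in S$. Write $z=z^\top+z^\perp$ for the decomposition along $V=V_{x,r}$, and set $L=\eta^{-1/100}$. Then, for the rescaled measure and each fixed $\epsilon$:

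(i) For $1\le R\le5L$ and $y,z\in S\cap B(0,R)$,
$$|y^\perp-z^\perp|\le C\sqrt\eta\,R^3|y-z|^{3/4}.$$
Also $z^\perp=O^*(\sqrt\eta)$ on $S$.

(ii) $F_\epsilon=F_\epsilon(0)+O^*(\eta)$ on $V$, and $F_\epsilon((y+z)/2)=F_\epsilon(0)+O^*(\eta)$ for $y,z\in S$. Also $c_\epsilon=F_\epsilon(0)+O^*(\eta)$ on $S$.

(iii) The gradient of $F_\epsilon|_V$ is $O^*(\eta)$.

(iv) Both row defects at the origin are $O(\eta)$.

*Proof.* Take $\eta_0$ so small that $100Lr\le r_0$. The $O^*$ bounds in (i) and (ii) are automatic when an argument has norm at least $L-1$, since $\eta L^{100}=1$.

*Step 1. Heights.* In the new units, $\beta(t)\le\sqrt\eta\max(t^{-1/4},t^2)$. Apply (G2) along dyadic radii, going from $B(0,1)$ up to $B(0,4R)$ and then down from $B(z,2R)$. This gives
$$\|V_{z,t}-V\|\le C\sqrt\eta\,(R^2+t^{-1/4})\qquad\text{for }z\in S\cap B(0,R),\ t\le2R.\tag{2.6}$$
For $t=|y-z|$ we have $|y^\perp-z^\perp|\le t(\beta(t)+\|V_{z,t}-V\|)$. This proves (i).

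*Step 2. The projection has only tiny holes.* Let $v\in V$ with $R=1+|v|\le L$. Choose $z\in S\cap B(0,5R)$ minimizing $t=|z^\top-v|$. Then $t\le|v|$, and $|z|\le2R$ by (i).

Suppose that $t>\eta$. Then (2.6) gives $\|V_{z,t}-V\|\le1/10$. By (G1), some $y\in S\cap B(z,t)$ satisfies $|y-z-(v-z^\top)|\le t/5$. Hence $|y^\top-v|\le t/5$, which contradicts minimality. Therefore $|z^\top-v|\le\eta$.

*Step 3. Values of $F_\epsilon$.* By (G3) and (2.5), $F_\epsilon=F_\epsilon(0)+O^*(\eta)$ on $S$. For $v\in V$ and $\xi\perp V$,
$$F_\epsilon(v+\xi)=\int k_{\epsilon/2}(v,z)\exp\Big(\frac{2\xi\cdot z^\perp-|\xi|^2}{2\epsilon}\Big)\nu_\epsilon(dz).\tag{2.7}$$
For $|\xi|\le1$, use $|e^a-1|\le|a|e^{|a|}$, the bound $|z^\perp|\le|z-v|$, and (i). We obtain
$$|F_\epsilon(v+\xi)-F_\epsilon(v)|\le C|\xi|^2+|\xi|\,O^*(\sqrt\eta).$$
For $|\xi|>1$ this holds because $F_\epsilon$ is bounded.

Thus a normal displacement of size $O^*(\sqrt\eta)$ changes $F_\epsilon$ by $O^*(\eta)$. With Step 2 and the bound on $\nabla F_\epsilon$, this transfers the estimate from $S$ to $V$, and then from $V$ to midpoints. The estimate for $c_\epsilon$ follows from (2.3). This proves (ii).

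*Step 4. Gain of a derivative.* For $u\in V$, identity (2.4) gives
$$(\pi\epsilon)^{-d/2}\int_Vk_{\epsilon/2}(u,v)F_\epsilon(v)\,dv=\int k_\epsilon(u,z)e^{-|z^\perp|^2/4\epsilon}\,\nu_\epsilon(dz).$$
Call this function $H(u)$. By (ii), its gradient is $O^*(\eta)$. Since $\nu_{2\epsilon}=c_\epsilon\nu_\epsilon$,
$$F_{2\epsilon}(u)=F_\epsilon(0)H(u)+\int k_\epsilon(u,z)\big[c_\epsilon(z)-F_\epsilon(0)e^{-|z^\perp|^2/4\epsilon}\big]\nu_\epsilon(dz).$$
The bracket is $O^*(\eta)$ and does not depend on $u$. Differentiating proves (iii) for $2\epsilon$, and $\epsilon$ was arbitrary.

*Step 5. Row defects.* By (ii) and (2.3), $s_\epsilon$ equals a constant plus $O^*(\eta)$ on $S$. The same then holds for $\tilde F_\epsilon$ at midpoints. So, in the row of the origin, each density in (2.2) is a constant plus $O^*(\eta)$. It has mean one, which proves (iv). ∎

### 2.4 Multi-scale analysis

The next estimate is the main step. It says that the defects and $E$ have the same order.

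**Proposition 2.6.** Let $\Theta:(0,1]\to(0,\infty)$ tend to zero at zero and satisfy $\Theta(t)\le\kappa(t/r)\Theta(r)$ for all $t,r$. Under Assumption 1, the following are equivalent:

- $\delta=O(\Theta)$;
- $\tilde\delta=O(\Theta)$;
- $\mu$ is asymptotically flat and $E=O(\Theta)$.

*Proof.* Note that $\Theta(r)\ge\Theta(1)r^4$. The third statement implies the first two by Lemma 2.5(iv), with $\eta=C\Theta(r)$.

Conversely, assume that one defect is $O(\Theta)$. Then $\mu$ is asymptotically flat by Lemma 2.4. Suppose for contradiction that $E(r_j)/\Theta(r_j)\to\infty$.

*Step 1. Choice of scales.* Choose $t_j\le r_0$ at which $E(t)/\kappa(t/r_j)$ is at least half its supremum over $t\le r_0$. Put $\eta_j=2E(t_j)$. Submultiplicativity of $\kappa$ and the condition on $\Theta$ give
$$E(t)\le\eta_j\kappa(t/t_j),\qquad \frac{\eta_j}{\Theta(t_j)}\ge\frac{E(r_j)}{\Theta(r_j)}\to\infty.$$
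Hence $t_j\to0$, $\eta_j\to0$, and eventually $\eta_j\ge t_j^4$. So Lemma 2.5 applies.

Rescale at $(x_j,t_j)$ and call the new support $S_j$. We choose $x_j$ so that, after rescaling,
$$\beta(0,1)^2+\sup_{z\in S_j\cap B(0,1)}|\log F_1(z)-\log F_1(0)|\ge\eta_j/6.\tag{2.8}$$
At each fixed rescaled bandwidth, the defect in question is $o(\eta_j)$. After rotating and passing to a subsequence, $V$ is fixed and the measures converge to a multiple of $dv$ on $V$. We suppress $j$ in the kernel quantities.

*Step 2. First variations.* Write $g_j\Rightarrow g$ if $g_j=O^*(1)$ and $g_j(z_j)\to g(v)$ whenever $z_j\in S_j$ tends to $v\in V$. We use the same notation for functions of two points. Say that $X_j$ has *variation* $g$ if $(X_j/a_j-1)/\eta_j\Rightarrow g$ for some constants $a_j\asymp1$.

By Lemma 2.5 and the Arzelà–Ascoli theorem, a further subsequence satisfies
$$\frac{z^\perp}{\sqrt{\eta_j}}\Rightarrow h,\qquad \frac1{\eta_j}\Big(\frac{F_\epsilon}{F_\epsilon(0)}-1\Big)\to\psi_\epsilon\ \text{ locally uniformly on }V,$$
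for all $\epsilon\in2^{\mathbb Z}$. Here $h:V\to V^\perp$ and $\psi_\epsilon$ are continuous, have polynomial growth, and vanish at $0$.

The measures $\nu_\epsilon$ converge to a multiple of $dv$, with uniformly bounded local mass. Expanding (2.7) therefore shows that $F_\epsilon$ on $S_j$ has variation
$$f_\epsilon=\psi_\epsilon+\frac{2h\cdot G_{\epsilon/2}h-|h|^2}{2\epsilon}.$$
Write $w=(u+v)/2$ and $\bar h=(h(u)+h(v))/2$. The same expansion shows that $F_\epsilon$ at midpoints has variation
$$M_\epsilon(u,v)=f_\epsilon(w)+\frac{|h(w)-G_{\epsilon/2}h(w)|^2-|\bar h-G_{\epsilon/2}h(w)|^2}{2\epsilon}.\tag{2.9}$$
By (2.3), $c_\epsilon$ and $s_\epsilon$ have variations
$$\chi_\epsilon(u)=\int M_\epsilon(u,v)\,G_{2\epsilon}(u,dv),\qquad \zeta_\epsilon=f_{2\epsilon}-G_\epsilon\chi_\epsilon.$$
Polynomial growth and Gaussian tails justify each passage to the limit.

The factors in (2.2) that depend on $y$ are $F_\epsilon(m)$ and $\tilde F_\epsilon(m)/c_\epsilon(y)$. Their variations are, respectively,
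$$R_\epsilon(u,v)=M_\epsilon(u,v)\qquad\text{and}\qquad R_\epsilon(u,v)=M_\epsilon(u,v)-G_{\epsilon/2}\zeta_\epsilon(w)-\chi_\epsilon(v).$$
Each density in (2.2) is the corresponding factor divided by its mean in $y$. The row defect divided by $\eta_j$ thus converges to the mean absolute deviation of $R_\epsilon(u,\cdot)$ under $G_{2\epsilon}(u,\cdot)$. For the defect in question this limit is zero. Therefore
$$R_\epsilon(u,v)=R_\epsilon(u,u)\qquad\text{for all }u,v\in V,\ \epsilon\in2^{\mathbb Z}.\tag{2.10}$$

*Step 3. The height is linear.* The bound on $\omega$ gives $|f_\epsilon(u)-f_\epsilon(v)|\le\kappa(\sigma)$ when $|u-v|\le\sigma$. Since $f_\epsilon(0)=0$,
$$\epsilon|f_\epsilon(u)|\le\sigma^{1/2}(1+|u|)\qquad\text{for }\sigma\le1.$$
By (2.9), as $\epsilon\to0$,
$$\epsilon M_\epsilon(u,v)\to-\tfrac12|\bar h-h(w)|^2.$$
The convergence is locally uniform, with a polynomial bound independent of $\epsilon\le1$.

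The limit vanishes on the diagonal. Hence $\epsilon\chi_\epsilon\to0$ and $\epsilon\zeta_\epsilon\to0$ in the same sense. Multiplying (2.10) by $\epsilon$ and letting $\epsilon\to0$ gives $\bar h=h(w)$, for either defect. So $h$ is linear.

*Step 4. The density variation vanishes.* We now have $M_\epsilon(u,v)=f_\epsilon(w)$ and $\chi_\epsilon=G_{\epsilon/2}f_\epsilon$. For $\delta$, equation (2.10) immediately gives $f_\epsilon\equiv0$.

For $\tilde\delta$, put $\Psi=f_\epsilon-G_{\epsilon/2}\zeta_\epsilon$. Equation (2.10) says that $\Psi(w)-\chi_\epsilon(v)$ is independent of $v$. Since $\chi_\epsilon$ is smooth, so is $\Psi$, and
$$\nabla\Psi(w)=2\nabla\chi_\epsilon(v)\qquad\text{for all }v,w\in V.$$
Thus $\chi_\epsilon$ is affine, with some slope $\ell_\epsilon$. By injectivity of Gaussian convolution, $f_\epsilon$ is affine with the same slope.

It follows that $\zeta_\epsilon$ has slope $\ell_{2\epsilon}-\ell_\epsilon$, and $\Psi$ has slope $2\ell_\epsilon-\ell_{2\epsilon}$. The latter equals $2\ell_\epsilon$, so $\ell_{2\epsilon}=0$ for every dyadic $\epsilon$. Again $f_\epsilon\equiv0$.

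*Step 5. Contradiction.* Using the graph of $\sqrt{\eta_j}\,h$ as a competing subspace gives $\beta(0,1)=o(\sqrt{\eta_j})$. Since $f_1\equiv0$, the second term in (2.8) is $o(\eta_j)$. This contradicts (2.8). ∎

**Theorem 2.7.** Under Assumption 1, let $0<\alpha\le1$. The following are equivalent, as $\sigma\to0$.

(a) $\delta(\sigma)=O(\sigma^{2\alpha})$.

(b) $\tilde\delta(\sigma)=O(\sigma^{2\alpha})$.

(c) $\|\tilde P_\epsilon-U_\epsilon\|=O(\sigma^{2\alpha})$ for some semigroup $(U_t)_{t>0}$ of bounded operators on $L^\infty(\mu)$.

(d) $\mu$ is $\alpha$-regular.

When these hold, one can take $U_t=Q_t$. Moreover, each defect is $o(\sigma^2)$ if and only if $S$ is finite.

Condition (c) requires no positivity, symmetry or continuity of $U_t$. The last assertion shows that the order in (1.1) cannot be improved for any manifold of positive dimension, whatever the density or the comparison semigroup.

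*Proof.* Proposition 2.6 with $\Theta(r)=r^{2\alpha}$ gives (a)⇔(b). The identity $U_\epsilon^2=U_{2\epsilon}$ gives (c)⇒(b). Lemma A.3(ii) gives (d)⇒(c), with $U_t=Q_t$.

Assume (a). Then $E(r)=O(r^{2\alpha})$, so $\beta(r)=O(r^\alpha)$. Summing (G2) over dyadic radii shows that $T_x=\lim_{r\to0}V_{x,r}$ exists. For nearby $x,y\in S$, it also gives
$$\|T_x-V_{x,r}\|\le Cr^\alpha,\qquad \|T_x-T_y\|\le C|x-y|^\alpha,\qquad \operatorname{dist}(y-x,T_x)\le C|x-y|^{1+\alpha}.\tag{2.11}$$
For a small fixed $r_1$, all chords of $S\cap B(x,5r_1)$ are therefore nearly parallel to $T_x$. So this set is a Lipschitz graph over a subset of $x+T_x$.

The subset contains the ball of radius $r_1$ about $x$. Indeed, Step 2 of Lemma 2.5 now applies for every $0<t\le r_1$, because $\|V_{z,t}-T_x\|\le Cr_1^\alpha\le1/10$. By (2.11), the graph is differentiable, with $\alpha$-Hölder tangent spaces $T_y$. Thus $S$ is a closed $C^{1,\alpha}$ submanifold.

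Lemma 2.5(ii) with $\eta=Cr^{2\alpha}$ gives $\operatorname{osc}_\sigma c_\epsilon=O(\sigma^{2\alpha})$. Lemma A.3(i) now yields (d).

Finally, suppose that $\delta(\sigma)=o(\sigma^2)$. The argument for $\tilde\delta$ is the same. Define
$$\Theta(r)=\sup_{0<t\le1}\frac{\delta(t)+t^4}{\kappa(t/r)}.$$
This function dominates $\delta$ and satisfies $\Theta(t)\le\kappa(t/r)\Theta(r)$. Also,
$$\frac{\Theta(r)}{r^2}=\sup_{0<t\le1}\frac{\delta(t)+t^4}{t^2}\min\{(t/r)^{5/2},(r/t)^2\}\to0.$$
Proposition 2.6 gives $\beta(r)=o(r)$, and (G2) then gives $\|T_x-T_y\|=o(|x-y|)$. The tangent space is therefore constant on each component. Each component is a compact, relatively open subset of an affine space, hence a point. Conversely, for finite $S$ both defects are $O(e^{-c/\epsilon})$. ∎

## 3 Theoretical extensions

### 3.1 Beyond doubling measures

A mixture of intersecting manifolds of different dimensions need not be doubling. It does satisfy the following weaker condition, for some $a,b>0$:
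$$\mu(B(x,r))\ge ar^b\qquad\text{for }x\in S,\ 0<r\le1.\tag{3.1}$$

**Theorem 3.1.** If (3.1) holds and $\delta(\sigma)\to0$, then $\mu$ is doubling. Consequently, under (3.1), $\delta(\sigma)=O(\sigma^{2\alpha})$ if and only if $\mu$ is $\alpha$-regular.

*Proof.* Put $\phi(x,\epsilon)=\log(q_{2\epsilon}(x)/q_\epsilon(x))$. By differentiation of measures, any Radon measure satisfies $\liminf_{r\to0}r^{-D}\mu(B(x,r))>0$ at $\mu$-a.e. $x$. At such a point, if $q_1(x)<\infty$, then
$$\sum_{i=1}^I\phi(x,2^{-i})\le\tfrac12DI\log2+O(1).$$
Hence
$$\phi(x,2^{-i})\le D\quad\text{for infinitely many }i\ge1.\tag{3.2}$$

*Step 1. Limits at good scales.* Let $x_j\in S$ and $\epsilon_j\to0$ satisfy $\phi(x_j,\epsilon_j)\le D$. Translate and dilate so that $x_j=0$ and $\epsilon_j=1$, and normalize by $q_{j,2}(0)=1$. A subsequence converges vaguely, and $q_{j,\epsilon}$ converges locally uniformly for $\epsilon<2$. The limit is nonzero, since $q_1(0)\ge e^{-D}$.

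By Lemma 2.2(i), $F_{j,\epsilon}$ also converges. Every point of the limit support is a limit of points of $S_j$. So, for $\epsilon<1$, we have $F_\epsilon((x+y)/2)=c_\epsilon(x)$ for all $x,y$ in the limit support.

By symmetry, $c_\epsilon$ is constant there. By (3.2), applied to the limit measure, this constant is at least $e^{-D}$ along a sequence $\epsilon\to0$. As in Lemma 2.3, the support is convex, and $\nu_\epsilon\propto dv$ on its affine hull $V$ for all $\epsilon<1$. The limit measure is therefore $u\,dv$, where $u>0$ and $G_tu=e^{\lambda t}u$ for some $\lambda$ and all $t>0$.

The degrees in fact converge at every bandwidth. Let $z_j\in S_j$ tend to $z\in V$, and let $n$ be a power of two. Since $\delta\to0$, the measures $P_{j,n}(z_j,\cdot)$ and $P_{j,1}^n(z_j,\cdot)$ differ by $o(1)$ in total variation. The latter converge weakly to a probability measure, because $P_{j,1}(y_j,\cdot)\to P_1(y,\cdot)$ whenever $y_j\to y$.

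Thus $P_{j,n}(z_j,\cdot)$ is tight, which makes $q_{j,n}(z_j)$ bounded. This gives convergence of $q_{j,\epsilon}$ for $\epsilon<n$. With $d=\dim V$, we conclude that, locally uniformly in $y$,
$$\phi_j(y,\epsilon)\to\frac d2\log2+\lambda\epsilon+\frac{\operatorname{dist}(y,V)^2}{8\epsilon}.\tag{3.3}$$

*Step 2. Critical pairs have heavier successors.* For $x\in S$, call $(x,\epsilon)$ *critical* if $\phi(x,\epsilon)\le D<\phi(x,2\epsilon)$. Suppose that the pairs in Step 1 are critical. Evaluating (3.3) at $y=0$ and $\epsilon=1,2$ gives $D/5\le\lambda\le D$. In particular, $u$ is unbounded.

Choose $z\in V$ with $q_{1/2}(z)>4^bq_1(0)$, and let $z_j\in S_j$ tend to $z$. By (3.3), eventually $\phi_j(z_j,1/2)<D<\phi_j(z_j,8)$. So $(z_j,\epsilon')$ is critical for some $\epsilon'\in\{1/2,1,2,4\}$.

This holds along a subsequence of every such sequence. Hence there is $\epsilon_0\in(0,1]$ such that each critical pair $(x,\epsilon)$ with $\epsilon\le\epsilon_0$ has a critical successor $(x',\epsilon')$ satisfying
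$$\epsilon'\le4\epsilon,\qquad q_{\epsilon'}(x')\ge4^bq_\epsilon(x).$$

*Step 3. Conclusion.* Starting from such a pair, we can take at least $\log_4(\epsilon_0/\epsilon)$ successors. Degrees are at most one, so (3.1) gives
$$1\ge(\epsilon_0/\epsilon)^b\,e^{-1/4}a\,\epsilon^{b/2}.$$
There are thus no critical pairs below some $\epsilon_1>0$. With (3.2), this gives $\phi(x,2^{-i})\le D$ whenever $2^{-i}<\epsilon_1$, for almost every $x$. By continuity, the bound holds for all $x\in S$. Monotonicity of $q_\epsilon$ in $\epsilon$ and compactness of $S$ now give (2.1).

The last assertion follows from Theorem 2.7, since $\alpha$-regular measures are doubling. ∎

### 3.2 Finite samples

Let $\mu_N$ be the empirical measure of $N$ i.i.d. samples from $\mu$. Its defect $\delta_N(\sigma)$ is the largest absolute row sum of the $N\times N$ matrix $P_\epsilon^2-P_{2\epsilon}$.

**Theorem 3.2.** Assume (3.1). There is $\theta>0$, depending only on $b$, such that for every $0<\alpha\le1$, almost surely,
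$$\sup_{N^{-\theta}\le\sigma\le1}\frac{\delta_N(\sigma)}{\sigma^{2\alpha}}\ \longrightarrow\ \sup_{0<\sigma\le1}\frac{\delta(\sigma)}{\sigma^{2\alpha}}\in[0,\infty].$$
The limit is finite if and only if $\mu$ is $\alpha$-regular. Under Assumption 1, the same holds for $\tilde\delta$.

We do not optimize $\theta$.

*Proof.* Let $e_N$ be the supremum of $|\int g\,d(\mu_N-\mu)|$ over $1$-Lipschitz functions $g$ on $S$. By (3.1), $S$ has a partition into $O(r^{-b})$ sets of diameter at most $r$. Take $r=N^{-1/(2b+2)}$. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely for large $N$,
$$e_N\le Cr+Cr^{-b}\sqrt{\log N/N}\le N^{-1/(2b+3)}.$$
Testing against $(t-|\cdot-x|)_+$ shows that every $x\in S$ is within $Ce_N^{1/(b+1)}$ of a sample.

On $S$ we have $s_\epsilon\ge q_\epsilon\ge c\sigma^b$. A row defect is built from Gaussian kernels by a fixed number of integrations, differences, products, absolute values, and divisions by $q$ or $s$. All intermediate population functions therefore have sup norms and Lipschitz constants bounded by a constant times a power of $1/\sigma$. Each integration obeys
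$$\Big|\int g_N\,d\mu_N-\int g\,d\mu\Big|\le\|g_N-g\|_\infty+\operatorname{Lip}(g)\,e_N.$$
Propagate these errors, and then replace the supremum over $S$ by the maximum over the samples. For some $K=K(b)$, this gives
$$|\delta_N(\sigma)-\delta(\sigma)|+|\tilde\delta_N(\sigma)-\tilde\delta(\sigma)|\le C\sigma^{-K}e_N^{1/(b+1)},$$
whenever the right side is small. For small $\theta$, the right side is $o(\sigma^2)$ uniformly over $N^{-\theta}\le\sigma\le1$. This proves convergence. Theorems 3.1 and 2.7 identify when the limit is finite. ∎

## 4 Examples

**Singular supports.** Consider the natural measures on a segment, on the boundary of a square, on two transversally crossing circles, and on the middle-thirds Cantor set. Each is doubling and has a non-flat blow-up. By Lemma 2.4, neither defect tends to zero. The one-step condition is thus more demanding than convergence at a fixed diffusion time, which also holds on manifolds with boundary [3].

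**Degrees and defects.** The cone of Section 1.1 has exactly flat degrees. Its defects are independent of $\sigma$ by scaling, and positive by Lemma 2.3.

In the other direction, take a positive density on a circle that is proportional to $1+v^2\log|v|$ near $v=0$ and smooth elsewhere. It belongs to $\Lambda^2$, so both defects are $O(\sigma^2)$. Yet Lemma A.1 gives
$$|q_{2\epsilon}(0)/q_\epsilon(0)-\sqrt2|\asymp\sigma^2\log(1/\sigma).$$

**One bandwidth is not enough.** For two equal atoms at distance $\ell$,
$$\delta(\sigma)=\big|\tanh^2(\ell^2/8\epsilon)-\tanh(\ell^2/16\epsilon)\big|.$$
The expression inside the absolute value changes sign. So the defect vanishes at a bandwidth comparable to $\ell$, where the measure is far from flat.

## A Supporting lemmas

Here $S$ is a closed $C^{1,\alpha}$ submanifold and $\sigma\le1$. Distinct components interact only through terms of size $O(e^{-c/\epsilon})$. We may therefore assume that $S$ is connected, of dimension $d\ge1$. Put $K_\epsilon=(4\pi\epsilon)^{-d/2}k_\epsilon$.

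For $x\in S$, use the graph chart $y(v)=x+v+h(v)$, where $v\in T_x$, $|v|\le r_1$ and $|Dh(v)|\le C|v|^\alpha$. For a function $f$ on $S$, let $\bar f=f\circ y$, extended by zero to $T_x$. All constants below are uniform in $x$.

### A.1 Comparison with the tangent space

**Lemma A.1.** For bounded $f$ and $|v|\le r_1$,
$$\int K_\epsilon(y(v),z)f(z)\,d\mathrm{vol}(z)=G_\epsilon\bar f(v)+O\big(\|f\|_\infty(\sigma+|v|)^{2\alpha}\big).$$

*Proof.* The claim is trivial for $|v|\ge r_1/2$. Otherwise, the part of $S$ outside the chart contributes an exponentially small amount. Inside the chart,
$$d\mathrm{vol}=\big(1+O(|u|^{2\alpha})\big)du,\qquad 1\le\frac{|y(u)-y(v)|^2}{|u-v|^2}\le1+C(|u|+|v|)^{2\alpha}.$$
Use $0\le e^{-a}-e^{-a(1+\theta)}\le a\theta e^{-a}$ for $a,\theta\ge0$, and integrate. ∎

**Lemma A.2.** For bounded $f$, we have $Q_\epsilon f(x)=G_\epsilon\bar f(0)+O(\|f\|_\infty\sigma^{2\alpha})$.

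*Proof.* We use two published estimates.

- For a metric uniformly equivalent to a smooth metric on a compact manifold, the heat kernel satisfies $|\partial_tH_t(x,y)|\le Ct^{-1-d/2}e^{-\operatorname{dist}(x,y)^2/Ct}$ for $t\le1$ [13, Section 6].
- Let $A$ be uniformly elliptic and Hölder continuous. If $\operatorname{div}(A\nabla w)=g$ weakly on a ball of radius $r\le1$, then $|\nabla w|\le C(r^{-1}\|w\|_\infty+r\|g\|_\infty)$ on the concentric ball of radius $r/2$ [7, Section 8.11].

Let $\|f\|_\infty=1$. In the chart, $w_t=(Q_tf)\circ y$ solves $J\partial_tw=\operatorname{div}(A\nabla w)$. The coefficients are Hölder continuous, and $|J-1|+|A-I|\le C|v|^{2\alpha}$. The two estimates, with $r\asymp\sqrt t$, give $|\nabla w_t|\le Ct^{-1/2}$.

Let $\Gamma_t$ be the Euclidean heat kernel centered at $0$. Let $\varphi$ be a smooth cutoff supported in the chart and equal to one near $0$. Define
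$$Z(t)=\int\varphi\,\Gamma_t\,w_{\epsilon-t}\,J\,dv.$$
Then $Z(0+)=Q_\epsilon f(x)$ and $Z(\epsilon-)=G_\epsilon\bar f(0)+O(\epsilon^\alpha)$. Also,
$$Z'(t)=\int\varphi\,\Delta\Gamma_t\,w_{\epsilon-t}J\,dv+\int A\nabla w_{\epsilon-t}\cdot\nabla(\varphi\Gamma_t)\,dv.$$
If $J$ and $A$ are replaced by $1$ and $I$, integration by parts leaves $O(e^{-c/t})$. The replacement costs at most $Ct^{\alpha-1}+Ct^{\alpha-1/2}(\epsilon-t)^{-1/2}$. Integrating over $(0,\epsilon)$ gives $O(\epsilon^\alpha)$. ∎

### A.2 Regularity of the density

**Lemma A.3.** Let $\mu$ be doubling with support $S$.

(i) If $\operatorname{osc}_\sigma c_\epsilon=O(\sigma^{2\alpha})$, then $\mu$ is $\alpha$-regular.

(ii) If $\mu$ is $\alpha$-regular, then $\|\tilde P_\epsilon-Q_\epsilon\|=O(\sigma^{2\alpha})$.

*Proof.* Put $p_\epsilon=(4\pi\epsilon)^{-d/2}q_\epsilon$ and $\gamma=\alpha/2$. Intrinsic and Euclidean distances on $S$ are comparable, so for every function $g$,
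$$|g(x)-g(y)|\le C(1+|x-y|/\sigma)\operatorname{osc}_\sigma g.\tag{A.1}$$

*Step 1. Existence of a density in (i).* For $n=2^J$, write
$$\log q_\epsilon=\log q_{n\epsilon}+\sum_{i<J}\log c_{2^i\epsilon}.$$
Take $n\asymp1/\sigma$ and use the gradient bound in Lemma 2.2. This gives
$$\operatorname{osc}_\sigma\log p_\epsilon\le C(n^{-1/2}+n^\alpha\sigma^{2\alpha})\le C\sigma^\gamma.\tag{A.2}$$
By (2.4) and Fubini's theorem,
$$\int K_\epsilon(x,z)p_\epsilon(z)\,d\mathrm{vol}(z)=p_{2\epsilon}(x)\int Y\big(\tfrac{x+y}2\big)P_{2\epsilon}(x,dy),$$
where $Y(m)=\int K_{\epsilon/2}(m,z)\,d\mathrm{vol}(z)$.

By (A.1), (A.2) and Lemma A.1, the left side is $p_\epsilon(x)(1+O(\sigma^\gamma))$. The function $Y$ is $C/\sigma$-Lipschitz and equals $1+O(\sigma^{2\alpha})$ on $S$. The midpoint is within $C|x-y|^{1+\alpha}$ of $S$. So the right side is $p_{2\epsilon}(x)(1+O(\sigma^\alpha))$.

Hence $\log p_{2^{-i}}$ converges uniformly to a continuous function $\log p$. Lemma A.1 shows that $p_\epsilon\,d\mathrm{vol}\to\mu$ weakly, so $\mu=p\,d\mathrm{vol}$. It follows that $p_\epsilon\to p$ uniformly as $\epsilon\to0$.

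*Step 2. The exponent in (i).* Let
$$g_\epsilon=p_{2\epsilon}-p_\epsilon=p_\epsilon(2^{-d/2}/c_\epsilon-1).$$
By the hypothesis and (A.2),
$$\operatorname{osc}_\sigma g_\epsilon\le C\sigma^{2\alpha}+C\sigma^\gamma\|g_\epsilon\|_\infty.\tag{A.3}$$
Suppose that $\operatorname{osc}_\sigma g_\epsilon=O(\sigma^\tau)$ for some $0<\tau\le2\alpha$. This holds for $\tau=\gamma$. Lemma A.1 and (A.1) give
$$(G_{2\epsilon}-G_\epsilon)\bar p(v)=g_\epsilon(x)+O\big(\sigma^\tau(1+|v|/\sigma)^2\big)\qquad\text{on }T_x.$$
For $|v|>r_1$, this bound follows from boundedness alone.

Now use $G_{4\epsilon}-G_{2\epsilon}=(G_{2\epsilon}+G_\epsilon)(G_{2\epsilon}-G_\epsilon)$. For $l=2,3$, the derivatives of order $l$ of $(G_{4\epsilon}-G_{2\epsilon})\bar p$ are then $O(\sigma^{\tau-l})$ on $|v|\le2\sigma$. Summing over $\epsilon=2^{i-1}r^2$, from $i=0$ until $\epsilon\asymp1$, gives
$$|\nabla^lG_{r^2}\bar p(v)|\le Cr^{\tau-l}\qquad\text{for }|v|\le r,\ l\in\{2,3\},\ l>\tau.\tag{A.4}$$

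If $\tau<2$, use $l=2$ and $G_{2\epsilon}-G_\epsilon=\int_\epsilon^{2\epsilon}\Delta G_t\,dt$. This gives $\|g_\epsilon\|_\infty=O(\sigma^\tau)$. Then (A.3) improves $\tau$ to $\min(2\alpha,\tau+\gamma)$. After finitely many repetitions, $\tau=2\alpha$.

Finally, write
$$p=p_{r^2}-\sum_{i\ge1}g_{2^{-i}r^2}.$$
By Lemma A.1 and (A.4) with $l=3$, the first term is within $O(r^{2\alpha})$ of a quadratic polynomial in $v$ on $S\cap B(x,r)$. If $\alpha<1$, the series is $O(r^{2\alpha})$. If $\alpha=1$, its $i$-th term oscillates on that set by at most $C2^{-i/2}r^2$, by (A.1). In both cases $p\in\Lambda^{2\alpha}$.

*Step 3. Proof of (ii).* Let $\Pi_r$ be the approximating polynomials at $x$. For small $r$, the difference $\Pi_r-\Pi_{2r}$ is $O(r^{2\alpha})$ on $|v|\le r/2$. Its derivatives of order $l$ at $0$ are therefore $O(r^{2\alpha-l})$. Summing over dyadic radii gives
$$\operatorname{osc}_\sigma p\le C\sigma^\gamma,\qquad \epsilon|\Delta\Pi_\sigma|\le C\sigma^{2\alpha}\log(2/\sigma),$$
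and
$$|\bar p(v)-\Pi_\sigma(v)|\le C\sigma^{2\alpha}(1+|v|/\sigma)^3\qquad\text{on }T_x.$$
By Lemma A.1, $p_\epsilon=p+\epsilon\Delta\Pi_\sigma+O(\sigma^{2\alpha})$ on $S\cap B(x,\sigma)$. Since $\Delta\Pi_\sigma$ is constant, these bounds give $\operatorname{osc}_\sigma(p/p_\epsilon)=O(\sigma^{2\alpha})$.

Using (A.1) and Lemma A.1 once more,
$$\tilde P_\epsilon f(x)=\frac{\int K_\epsilon(x,\cdot)\,f\,(p/p_\epsilon)\,d\mathrm{vol}}{\int K_\epsilon(x,\cdot)\,(p/p_\epsilon)\,d\mathrm{vol}}=G_\epsilon\bar f(0)+O(\|f\|_\infty\sigma^{2\alpha}).$$
Lemma A.2 completes the proof. ∎
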